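# Embedding dynamics: random weights suffice in large echo state networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a recurrent network with random weights keep enough of a time series to recover the system that produced it? Hart, Hook and Dawes showed that an echo state network does so with positive probability, and conjectured that the probability is one. We prove this for large networks with analytic activations such as tanh. The system and its observation function are prescribed and never perturbed: it suffices that some delay map is an embedding. With $n$ neurons, the exceptional weights have a Hausdorff codimension that grows as a power of $n$, and any $n^{9/10}$ of the neurons already give an embedding. The required size is polynomial in the dimension $m$ of the system, the number of delays and the logarithm of the condition number of the delay map. We do not obtain the size $2m+1$ of the original conjecture. The same argument shows that, at any contraction rate below one, almost every large network is injective on all infinite sequences over a finite alphabet.

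---

An echo state network (ESN) is a recurrent network in which only the readout is trained, the other weights being random. Whatever the random part discards is lost to every readout. When the input is a measurement of a dynamical system, the first question is therefore whether the state of the network determines the state of the system. Hart, Hook and Dawes [9] conjectured that it almost surely does. Results in this direction rely on linear or uncoupled neurons, or on perturbing the observation function. In applications the observation is fixed by the data, and all neurons interact nonlinearly over an infinite past.

We first review what is known on echo state maps. We then show that a large network confuses two given input histories only on a set of weights of high codimension, and make this uniform over families of histories of finite entropy. From there we derive the almost sure embedding for a prescribed observation. Finally, we treat arbitrary contraction rates and symbolic inputs.

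## 1 Prior art: echo state maps for reconstructing dynamics

Let $\phi$ be a diffeomorphism of a compact $m$-manifold $M$, observed through $\omega:M\to\mathbb R$. An ESN has a matrix $A\in\mathbb R^{n\times n}$, input weights $w\in\mathbb R^n$, a bias $b\in\mathbb R^n$ and a 1-Lipschitz activation $\sigma$ applied to each coordinate. If the spectral norm satisfies $\|A\|<1$, its state follows the *echo state map*, the unique continuous solution of
$$f=\sigma\big(A\,f\circ\phi^{-1}+w\,\omega+b\big).$$
This map is $C^1$ for the activations considered below when also $\|A\|\,\|D\phi^{-1}\|_\infty<1$.

Takens [16] showed that the delay map $(\omega,\omega\circ\phi^{-1},\dots,\omega\circ\phi^{-2m})$ is generically an embedding. Whenever it is, and $n>2m$, [9, Theorem 2.3.7] shows that $f$ is an embedding with positive probability over $(A,w)$. The proof exhibits an open set of weights near a delay line. The ESN Embedding Conjecture [9, Conjecture 2.3.4] asks for generic weights, and the same paper conjectures probability one. A recent review [11] reports the positive-probability statement.

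For linear networks and generic $\omega$, probability one is proved in [7]. In [8] both $\omega$ and the update map are generic in function spaces, which does not cover the finite-dimensional family of ESNs. For a prescribed observation, observer theory gives injectivity for uncoupled linear filters [2], with extensions to nonlinear contracting filters [12].

For *independent* random analytic features, the matter is well understood. A fixed non-zero difference is almost surely non-zero at every feature [6], that is, dense [14]. Moreover, $2m+1$ such features separate an $m$-dimensional analytic family [15, 1]. In these arguments each feature brings its own parameters, and hence one more unit of codimension. In an ESN every neuron depends on every weight, so all coordinates of a difference might vanish on a common hypersurface. This is what we must rule out.

## 2 A family of input differences that the network keeps dense

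Throughout, $\sigma:\mathbb R\to(-1,1)$ extends to a bounded holomorphic function on a horizontal strip, and satisfies
$$e^{-C(1+t^2)}\le\sigma'(t)\le1\qquad(t\in\mathbb R).$$
This covers tanh, the logistic function, and rescaled erf and arctan.

We fix $B\ge1$, $\Lambda\ge1$ and $0<\rho<1/\Lambda$. The bias is any fixed vector with Euclidean norm $|b|\le B\sqrt n$. The weights range over
$$\Theta_n=\{\theta=[A,w]\in\mathbb R^{n\times(n+1)}:\ \|A\|<\rho,\ |w|<B\sqrt n\},$$
which allows input weights of order one at every neuron. The constants $C,c,n_0$ depend only on $(\sigma,\rho,\Lambda,B)$. We write $\nu=\lfloor n^{1/50}\rfloor$.

A *history* is a sequence $u=(u_j)_{j\ge0}$ in $[-B,B]$, where $u_j$ is the input received $j$ steps ago. The pre-activations $z_j(\theta,u)$ are the unique bounded solution of
$$z_j=A\sigma(z_{j+1})+wu_j+b, \tag{1}$$
and the current state is $\sigma(z_0)$. The next definition handles injectivity and immersion together.

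**Definition 2.1 (Secant).** A secant is a triple $p=(u,u',\delta)$, where $u,u'$ are histories, $|\delta_j|\le\Lambda^j$, and $u-u'=d\,\delta$ for some $d\ge0$. It is *visible* if $\max_{j<\nu}|\delta_j|\ge\exp(-n^{1/10})$. Its response is
$$F(\theta,p)=\int_0^1\sum_{j\ge0}\delta_j\,\frac{\partial z_0}{\partial u_j}\big(\theta,tu+(1-t)u'\big)\,dt\ \in\mathbb R^n .$$

For $d>0$ we have $F=(z_0(\theta,u)-z_0(\theta,u'))/d$. For $d=0$, $F$ is the derivative of $z_0$ along $\delta$.

**Definition 2.2 (Entropy).** A set of histories or secants has entropy at most $h$ if, for every $T$, it can be covered by $O(e^{hT})$ subsets within each of which the first $T$ terms vary by at most $e^{-T}$.

Almost all weights keep every response in such a family dense (proof in supp. mat. A.3).

**Theorem 2.1.** *There are $n_0$ and $c>0$ with the following property. Let $n\ge n_0$, and let $\mathcal Q$ be a countable union of sets of visible secants, each of entropy at most $c\nu$. Then, outside a subset of $\Theta_n$ of Hausdorff dimension at most $n(n+1)-\nu/2$, the vector $F(\theta,p)$ has fewer than $n^{9/10}$ zero coordinates for every $p\in\mathcal Q$.*

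The main step concerns a single secant (supp. mat. A.2). We write $F_S$ for the coordinates of $F$ in a set $S$ of neurons.

**Proposition 2.1.** *Let $n\ge n_0$, let $p$ be visible and let $|S|\ge n^{9/10}$. Every non-empty real-analytic submanifold of $\Theta_n$ on which $F_S(\cdot,p)$ vanishes has codimension at least $\nu$.*

This holds near every weight matrix, however degenerate, which is why we obtain probability exactly one.

The proof uses the room available in a large network. The last $T$ states span at most $T$ dimensions. On the remaining ones we can change $A$ without changing the truncated trajectory, a device also used in the conditioning method of [4]. We place there many feedback loops that do not interact, each of which detects $\delta$. The forgotten past contributes an exponentially small error, and a count of zeros in complex variables shows that this error cannot lower the codimension.

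## 3 Embedding with a prescribed observation

### 3.1 An embedding with probability one

Let $M$ be a closed connected Riemannian $m$-manifold. Let $\phi$ be a $C^2$ diffeomorphism with $\|D\phi^{-1}\|_\infty\le\Lambda$. Let $\omega\in C^2(M)$ be non-constant, with $|\omega|\le B$ and Lipschitz constant $L$.

**Definition 3.1 (Observability).** The pair $(\phi,\omega)$ is $(N,\kappa)$-observable, with $0<\kappa\le1$, if for all $x,y\in M$
$$\max_{j<N}|\omega(\phi^{-j}x)-\omega(\phi^{-j}y)|\ \ge\ \kappa L\,\mathrm{dist}(x,y).$$

By compactness, this holds for some $\kappa$ exactly when the map with $N$ delays is an embedding. The next theorem thus applies to every observation function to which the proof of [9, Theorem 2.3.7] applies, with no separate assumption on periodic points (supp. mat. B.1).

**Theorem 3.1.** *Let $(\phi,\omega)$ be $(N,\kappa)$-observable and let*
$$n\ge C\big(m+N+\log(1/\kappa)\big)^{50}.$$
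*There is a relatively closed set $Z\subset\Theta_n$, of Hausdorff dimension at most $n(n+1)-\nu/2$, such that for all $\theta\notin Z$ the echo state map $f$ is a $C^1$ embedding. So is $f_S$, for every set $S$ of at least $n^{9/10}$ neurons.*

The good weights are therefore open, dense and of full measure. The theorem also covers the usual practice of drawing $(G,w)$ from a density and rescaling to $A=\rho'G/\|G\|$, provided $0<\rho'<\rho$ and $|w|<B\sqrt n$. Indeed, the failing draws lie in $\{(tA,w):t>0,\ [A,w]\in Z\}$. This set has dimension at most $\dim Z+1$, so it is null once $\nu\ge3$.

### 3.2 Using any contraction rate

Networks are often run with $\|A\|$ close to one, where $f$ need not be differentiable. Theorem 2.1 still applies with $\Lambda=1$ (supp. mat. B.2).

**Proposition 3.1.** *Let $\Lambda=1$, $\rho<1$ and $n\ge n_0$.*

1. *Let $K$ be a set of histories of entropy at most $c\nu/2$. For almost every $\theta\in\Theta_n$, any $u,u'\in K$ with the same state satisfy $\max_{j<\nu}|u_j-u'_j|<2B\exp(-n^{1/10})$.*
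2. *Let $\mathcal A\subset[-B,B]$ be a finite alphabet with at least two letters and smallest gap $\gamma$. If $n\ge C(\log|\mathcal A|+\log(2B/\gamma))^{50}$, then for almost every $\theta\in\Theta_n$ the state is an injective function on $\mathcal A^{\mathbb N}$.*

In the second case, the current state determines the entire past. The required size must then depend on $\rho$ (supp. mat. B.3).

**Proposition 3.2.** *Let $\sigma=\tanh$, $b=0$ and $\rho<1$. If $\rho^n>1/2$, the state fails to be injective on $\{-1,1\}^{\mathbb N}$ for a non-empty open subset of $\Theta_n$.*

**Discussion:** Theorem 3.1 answers the almost sure question of [9] for large networks. It does not prove the conjecture in the generality in which it was posed. We need an analytic activation, a fixed margin $\rho\Lambda<1$, input weights and biases bounded in mean square, and far more than $2m+1$ neurons. We have not optimized the exponents. We do not know whether $2m+1$ fully coupled neurons suffice for injectivity in Theorem 3.1. Our statements concern exact states and give no bound on the sensitivity of the inverse map to noise.

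## 4 Conclusion

Once the observations determine the system through finitely many delays, the randomness of the weights of a large ESN is enough to embed it with probability one. Failures are confined to a set of weights of high codimension, and each difference is carried by nearly all neurons.

# Supplementary materials

## A A family of input differences that the network keeps dense

Fix $\rho_1\in(\rho,1/\Lambda)$ and $q\in(\max\{\rho_1\Lambda,1/e\},1)$. Matrices carry the spectral norm, and $^\top$ denotes transposition without conjugation.

### A.1 Truncation and complex extension

The *network of depth $T$* runs (1) for $j=T-1,\dots,0$, with $\sigma(z_T)$ replaced by $0$. We denote its pre-activations by $z_j^T$ and its response by $F^T$, and set $z_0^0=0$.

**Lemma 1.** *There is $r_0=c_0/\sqrt n$, with $c_0>0$ constant, such that the following holds. For every $\theta_0\in\Theta_n$ and every secant $p$, the maps $F(\cdot,p)$ and $F^T(\cdot,p)$ are holomorphic on the complex ball $\|\theta-\theta_0\|<4r_0$, where*
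$$|F|\le Cn,\qquad |F-F^T|\le Cnq^T. \tag{2}$$
*If the first $T$ terms of two secants $p,\tilde p$ differ by at most $e^{-T}$, then on this ball*
$$|F(\theta,p)-F(\theta,\tilde p)|\le Cn^{3/2}q^T. \tag{3}$$

**Proof.** By Cauchy's estimate, $\sigma''$ is bounded on a strip. We can thus choose $y_0,\epsilon>0$ such that $\sigma$ is bounded and $(\rho+\epsilon)|\sigma'|\le\rho_1$ on $|\mathrm{Im}\,z|\le y_0$.

Let $\bar u$ be a real sequence bounded by $B+1$, and put $\bar z_j=z_j^T(\theta_0,\bar u)$. Let $\theta,u$ be complex, with $\|\theta-\theta_0\|<4r_0\le\epsilon$ and $\sup_j|u_j-\bar u_j|<4r_0$. Downward induction on $j$ gives
$$|z_j^T(\theta,u)-\bar z_j|\le\rho_1y_0+Cr_0\sqrt n\le y_0,$$
provided $c_0$ is small. All pre-activations therefore stay in the strip, where each step of (1) is a $\rho_1$-contraction. Hence
$$|z_0^{T'}-z_0^T|\le C\sqrt n\,\rho_1^T\qquad(T'\ge T),$$
and $z_0^T$ converges uniformly to $z_0=z_0^\infty$.

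Write $\partial_j=\partial/\partial u_j$. As $z_0^j$ does not depend on $u_j$, Cauchy's estimate gives, when $\sup_j|u_j-\bar u_j|\le2r_0$,
$$|\partial_jz_0^T|\le Cn\rho_1^j\quad(T\le\infty),\qquad|\partial_j(z_0-z_0^T)|\le Cn\rho_1^{\max(j,T)}.$$
Multiplying by $\Lambda^j$ and summing proves (2) and holomorphy.

A second Cauchy estimate shows that $\partial_jz_0^T$ is $Cn^{3/2}\rho_1^j$-Lipschitz in real $u$, for the supremum norm. So $F^T$ is $Cn^{3/2}$-Lipschitz in the first $T$ terms of $p$. Together with (2), this gives (3). ∎

The identity $dF=z_0(\theta,u)-z_0(\theta,u')$ holds at each depth, hence in the limit.

### A.2 Proof of Proposition 2.1

We need a classical minimum modulus estimate, of Cartan type.

**Lemma 2.** *Let $R>1$ and $0<r_0\le\min\{1/2,(R-1)/4\}$. Let $G$ be a polynomial with $G(0)\ne0$ and $|G|\le1$ on $|\zeta|\le R$. There is $r\in[r_0/2,r_0]$ such that, on the circle $|\zeta-1|=r$,*
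$$\log\frac1{|G(\zeta)|}\le C_R\,\log\frac1{r_0}\,\log\frac1{|G(0)|}.$$

**Proof.** Put $R'=(1+R)/2$. By the Poisson–Jensen formula,
$$\log\frac1{|G(\zeta)|}=U(\zeta)+\sum_{\alpha}\log\left|\frac{R^2-\bar\alpha\zeta}{R(\zeta-\alpha)}\right|,$$
where $\alpha$ runs over the zeros with $|\alpha|<R'$, and $U$ is non-negative and harmonic on $|\zeta|<R'$.

Evaluating at $0$ bounds both $U(0)$ and the number of these zeros by $C_R\log(1/|G(0)|)$. Harnack's inequality gives $U\le C_RU(0)$ on $|\zeta|\le1+r_0$.

On $|\zeta-1|=r$, the term of $\alpha$ is at most $\log\big(2R/\big|r-|\alpha-1|\big|\big)$. The average of this bound over $r\in[r_0/2,r_0]$ is at most $C_R\log(1/r_0)$. Choose $r$ for which the sum of these bounds is at most its average. ∎

Suppose now that $F_S(\cdot,p)$ vanishes on an analytic submanifold $V$ of codimension less than $\nu$. Fix $\theta_0=[A,w]\in V$ and put $T=\lceil n^{0.21}\rceil$.

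**Step 1: reduction to two finite strings.** If $d=0$, replace $d$ by a small positive number, and $u'_j$ by $u_j-d\delta_j$ for $j<T$. In all cases set
$$\tilde F(\theta)=\big(z_0^T(\theta,u)-z_0^T(\theta,u')\big)/d.$$
This equals $F^T$ if $d$ was positive. Otherwise it converges uniformly to $F^T$ as the new $d$ tends to $0$. We may thus assume that $|u'_j|\le B+1$, and that $|F-\tilde F|\le Cnq^T$ on the ball of Lemma 1. By Cauchy's estimate,
$$\big|D_\theta(F-\tilde F)(\theta)[H]\big|\le Cn^{3/2}q^T\qquad(\|\theta-\theta_0\|\le2r_0,\ \|H\|\le1). \tag{4}$$

From here on, $z_j$ denotes the trajectory of depth $T$ at $(\theta_0,u)$. For $j<T$ put
$$s_j=\sigma(z_j),\qquad D_j=\mathrm{diag}\,\sigma'(z_j),\qquad X_j=(s_{j+1},u_j)\in\mathbb R^{n+1},$$
with $s_T=0$. Primes denote the same objects for $u'$. All the vectors $z_j,z_j',X_j,X_j'$ have norm at most $C\sqrt n$. Since $\rho\Lambda<1$, the recursion gives $|z_j-z'_j|\le C\sqrt n\,d\Lambda^j$, and so
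$$|X_j-X_j'|+\|D_j-D_j'\|\le C\sqrt n\,d\Lambda^j. \tag{5}$$

**Step 2: directions that do not interact.** We have $\sum_{j<\nu}(|z_j|^2+|z'_j|^2)\le C\nu n$. By Markov's inequality there is $S_0\subset S$, with $|S_0|\ge n^{0.9}/2$, such that
$$|z_{j,i}|,\ |z'_{j,i}|\le\ell:=Cn^{0.06}\qquad(i\in S_0,\ j<\nu).$$
Set $\mu=\min_{[-\ell,\ell]}\sigma'$, so that $\mu\ge\exp(-Cn^{0.12})$.

For $\xi\in\mathbb R^n$, let $E(\xi)$ be the span of $\xi$ and of the $D_j\xi$, $D'_j\xi$ for $1\le j<T$. Let $\mathcal W$ consist of the identity and all products of consecutive factors in one of the two words
$$AD_1AD_2\cdots AD_{T-1},\qquad AD'_1AD'_2\cdots AD'_{T-1}.$$
Then $E(\xi)$ has at most $2T$ generators, and $|\mathcal W|\le4T^2$.

We choose $\nu^2$ real unit vectors $\xi_a$ supported on $S_0$ such that the orthogonal projections $P_a$ onto $E(\xi_a)$ satisfy
$$P_as_j=P_as'_j=0\quad(1\le j\le T),\qquad P_aWP_{a'}=0\quad(a\ne a',\ W\in\mathcal W). \tag{6}$$
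They are chosen one after the other. Given the earlier vectors, (6) imposes on the next one at most
$$4T^2+32\nu^2T^4\le Cn^{0.88}$$
homogeneous linear conditions. For $n\ge n_0$ this is less than $|S_0|$, so a unit solution exists.

**Step 3: a deformation that preserves both trajectories.** Fix constants $R>1$ and $\lambda_0\in(0,1)$ with $\rho R+(1+R)\lambda_0\le\rho_1$. In Step 4 we choose $\lambda_a\in\mathbb C$ with $|\lambda_a|=\lambda_0$, and unit vectors $\eta_a\in\mathbb C^{n+1}$. Put
$$K_a=\lambda_a\xi_a\xi_a^\top-AP_a,\qquad H_a=\xi_a\eta_a^\top .$$
Split the indices $a$ into $\nu$ groups of size $\nu$, and let $\beta(a)$ be the group of $a$. For $\tau\in\mathbb C^\nu$ define
$$A(\tau)=A+\sum_a\tau_{\beta(a)}K_a,\qquad\theta(\tau)=[A(\tau),w].$$
The $P_a$ are mutually orthogonal, so $\|\theta(\tau)-\theta_0\|\le2\max_\beta|\tau_\beta|$.

By (6), each $K_a$ annihilates the states $s_j,s'_j$ for $j\ge1$. Both trajectories of depth $T$ are therefore the same at $\theta(\tau)$ as at $\theta_0$. The chain rule gives
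$$D_\theta\tilde F(\theta(\tau))[H]=\frac1d\sum_{j<T}\big(\Pi_jHX_j-\Pi'_jHX'_j\big), \tag{7}$$
where $\Pi_0=I$, $\Pi_j=A(\tau)D_1\cdots A(\tau)D_j$, and $\Pi_j'$ uses the primed matrices.

Expand $\xi_a^\top\Pi_j\xi_{a'}$ by substituting the definitions of $A(\tau)$ and of the $K_e$, and write every $\xi_e$ as $P_e\xi_e$. In each term, the projections contributed by the two ends and by the successive insertions are separated by elements of $\mathcal W$. By (6), the term vanishes unless all its indices agree. The same holds for $\Pi'_j$. Hence
$$\xi_a^\top D_\theta\tilde F(\theta(\tau))[H_{a'}]=\mathbf 1_{a=a'}\;g_a(\tau_{\beta(a)}), \tag{8}$$
with the polynomial
$$g_a(t)=\frac1d\sum_{j<T}\Big(\xi_a^\top\Pi_j^{a}(t)\xi_a\;\eta_a^\top X_j-\xi_a^\top\Pi_j'^{a}(t)\xi_a\;\eta_a^\top X'_j\Big).$$
Here $\Pi_j^a(t)$ and $\Pi_j'^a(t)$ are built with $A+tK_a$ in place of $A(\tau)$.

**Step 4: bounds on $g_a$.** We drop the index $a$. For $|t-1|\le R$,
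$$\|A+tK\|=\big\|A\big(I-P+(1-t)P\big)+t\lambda\xi\xi^\top\big\|\le\rho_1 .$$
Thus $\|\Pi_j(t)\|\le\rho_1^j$. By telescoping and (5), $\|\Pi_j(t)-\Pi'_j(t)\|\le Cj\sqrt n\,d(\rho_1\Lambda)^j$. Summing over $j$, we obtain a constant $C_1\ge1$ such that
$$|g(t)|\le C_1n\qquad(|t-1|\le R). \tag{9}$$

For the lower bound take $t=1$, where $A+K=A(I-P)+\lambda\xi\xi^\top$. Since $D_j\xi\in E(\xi)$,
$$(A+K)D_j\xi=\lambda\,(\xi^\top D_j\xi)\,\xi,$$
and likewise for $D'_j$. Therefore
$$g(1)=\eta^\top\sum_{j<T}\lambda^jv_j,\qquad v_j=\frac{\pi_jX_j-\pi'_jX'_j}{d},\qquad\pi_j=\prod_{l=1}^j\xi^\top D_l\xi .$$

Put $v_*=\max_{j<\nu}|v_j|$ and $e_j=|X_j-X'_j|/d$, so that $e_j\ge|\delta_j|$. As $\xi$ is supported on $S_0$, for $1\le l<\nu$ we have $\mu\le\xi^\top D_l\xi\le1$ and
$$|\xi^\top(D_l-D'_l)\xi|\le C\max_{i\in S_0}|z_{l,i}-z'_{l,i}|\le\frac C\mu|s_l-s'_l|\le\frac{Cd}\mu\,e_{l-1}.$$
From $dv_j=\pi_j(X_j-X'_j)+(\pi_j-\pi'_j)X'_j$ we deduce, for $j<\nu$,
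$$e_j\le Q\Big(v_*+\sum_{l<j}e_l\Big),\qquad Q=C\sqrt n\,\mu^{-\nu-1}.$$
By induction, $e_j\le(1+Q)^\nu v_*$ for all $j<\nu$. Since $p$ is visible and $\nu\log(1+Q)\le Cn^{0.16}$, it follows that $v_*\ge\exp(-Cn^{0.16})$.

By Cauchy's formula, some $\lambda$ with $|\lambda|=\lambda_0$ satisfies $|\sum_j\lambda^jv_j|\ge\lambda_0^\nu v_*$. We take this $\lambda$, and let $\eta$ be the normalized complex conjugate of the sum. Then
$$|g(1)|\ge\exp(-Cn^{0.16}). \tag{10}$$

**Step 5: return to the infinite past.** Apply Lemma 2 to $G(\zeta)=\prod_a\big(g_a(1-\zeta)/(C_1n)\big)$. By (9), each factor has modulus at most one on $|\zeta|\le R$. By (10), $|G(0)|\ge\exp(-Cn^{0.2})$. We obtain $r\in[r_0/2,r_0]$ such that
$$|g_a(t)|\ge\exp(-Cn^{0.2}\log n)\qquad\text{for all }a\text{ and all }|t|=r. \tag{11}$$

On the polydisc $\max_\beta|\tau_\beta|\le r$, consider the $\nu$ holomorphic functions
$$J_\beta(\tau)=\det\Big(\xi_a^\top D_\theta F(\theta(\tau),p)[H_{a'}]\Big)_{\beta(a)=\beta(a')=\beta},$$
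which involve the untruncated response. For $n\ge n_0$ we have $C\nu n^{3/2}q^T<\exp(-Cn^{0.2}\log n)$. By (4), (8) and (11), the matrix defining $J_\beta$ is then strictly diagonally dominant on the face $|\tau_\beta|=r$.

So the $J_\beta$ have no common zero on the boundary of the polydisc. Their common zeros form a compact analytic subset of the open polydisc, and such a set is finite [5].

Near $\theta_0$, complexify $V$ to a complex manifold $V_{\mathbb C}$, cut out by fewer than $\nu$ holomorphic equations. The map $F_S$ vanishes on $V_{\mathbb C}$, so its differential has rank less than $\nu$ at each point of $V_{\mathbb C}$. The $\xi_a$ are supported on $S$. Hence all the $J_\beta$ vanish whenever $\theta(\tau)\in V_{\mathbb C}$.

That condition consists of fewer than $\nu$ holomorphic equations in $\tau\in\mathbb C^\nu$, and it holds at $\tau=0$. Such a system has no isolated solution [5]. This contradicts finiteness. ∎

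### A.3 Proof of Theorem 2.1

We first replace singular equations by regular ones, using the classical device of Jacobian extensions [3].

**Lemma 3.** *Let $\Psi$ be a real-analytic map near $\theta_*$, with $\Psi(\theta_*)=0$. Suppose that $\Psi$ vanishes on no analytic submanifold through $\theta_*$ of codimension less than $\nu$. Then there are $\nu$ polynomials with integer coefficients in the components of $\Psi$ and their partial derivatives that vanish at $\theta_*$ and have independent gradients there.*

**Proof.** Let $\mathcal I$ be the set of all such polynomials that vanish at $\theta_*$. Take $\Phi_1,\dots,\Phi_k\in\mathcal I$ with independent gradients at $\theta_*$, with $k$ maximal. They define an analytic submanifold $V$ of codimension $k$. We may assume that their Jacobian minor in the first $k$ variables is non-zero.

For $l>k$, define a vector field by
$$Y_l\Phi=\det\frac{\partial(\Phi_1,\dots,\Phi_k,\Phi)}{\partial(\theta_1,\dots,\theta_k,\theta_l)} .$$
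These fields form a frame of the tangent bundle of $V$ near $\theta_*$. By maximality of $k$, each $Y_l$ maps $\mathcal I$ into $\mathcal I$. The components of $\Psi$ belong to $\mathcal I$, so all derivatives of $\Psi|_V$ vanish at $\theta_*$. By analyticity, $\Psi$ vanishes on $V$ near $\theta_*$. Hence $k\ge\nu$. ∎

We conclude by a covering argument in the style of [13, 10]. Take $c=\frac12\log(1/q)$ and write $D=n(n+1)$. Hausdorff dimension is stable under countable unions. We may therefore fix $S$ with $|S|\ge n^{9/10}$, and assume that $\mathcal Q$ has entropy at most $c\nu$.

Suppose that $F_S(\theta,p)=0$ for some $p\in\mathcal Q$. By Proposition 2.1 and Lemma 3, there is a $\nu$-tuple $\Phi$ of integer polynomials in $F_S$ and its $\theta$-derivatives such that $\Phi(\theta,p)=0$, and some $\nu\times\nu$ minor $\Delta$ of $D_\theta\Phi$ is non-zero at $(\theta,p)$. There are countably many pairs $(\Phi,\Delta)$. It is thus enough to fix one pair and a rational $\epsilon>0$, and to bound the dimension of
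$$Z'=\{\theta\in\Theta_n:\ \exists p\in\mathcal Q,\ \Phi(\theta,p)=0,\ |\Delta(\theta,p)|\ge\epsilon\}.$$

Implied constants may now depend on $n,\Phi,\epsilon$ and $\mathcal Q$, but not on $T$. Cover $\mathcal Q$ by $O(e^{c\nu T})$ sets as in Definition 2.2, and pick a point $p_i$ in each. By (2), (3) and Cauchy's estimates, for large $T$ the set $Z'$ lies in the union of the sets
$$Z_i=\{\theta\in\Theta_n:\ |\Phi(\theta,p_i)|\le O(q^T),\ |\Delta(\theta,p_i)|\ge\epsilon/2\}.$$

The maps $\Phi(\cdot,p_i)$ are uniformly bounded in $C^2$ on a neighbourhood of the bounded set $\Theta_n$. Cover $\Theta_n$ by finitely many balls of a small radius independent of $T$. On each ball that meets $Z_i$, the map formed by $\Phi(\cdot,p_i)$ and the $D-\nu$ variables not used in $\Delta$ is bi-Lipschitz, with uniform constants. So $Z_i$ is covered by $O(q^{-(D-\nu)T})$ sets of diameter $O(q^T)$. Letting $T\to\infty$ gives
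$$\dim Z'\le D-\nu+\frac{c\nu}{\log(1/q)}=D-\frac\nu2 .\qquad∎$$

## B Embedding with a prescribed observation

### B.1 Proof of Theorem 3.1

Let $u_j(x)=\omega(\phi^{-j}x)$, so that $f(x)=\sigma(z_0(\theta,u(x)))$. For $x\ne y$, and for unit vectors $v\in T_xM$, define
$$p_{x,y}=\Big(u(x),u(y),\frac{u(x)-u(y)}{L\,\mathrm{dist}(x,y)}\Big),\qquad p_{x,v}=\Big(u(x),u(x),\frac{Du(x)v}{L}\Big).$$
Each $u_j$ is $L\Lambda^j$-Lipschitz, so these are secants. By Definition 3.1 and its limit as $y\to x$, they satisfy $\max_{j<N}|\delta_j|\ge\kappa$. Our assumption on $n$ gives $\nu\ge N$ and $\kappa\ge\exp(-n^{1/10})$. They are therefore visible.

We next bound their entropy. For each integer $l\ge1$, the $j$-th term of $p_{x,y}$ is $O(\Lambda^j)$-Lipschitz on $\{\mathrm{dist}(x,y)\ge1/l\}$. The corresponding set of secants has entropy at most $2m(1+\log\Lambda)$.

For the tangent family, the chain rule gives
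$$\|\nabla^2u_{j+1}\|_\infty\le\Lambda^2\|\nabla^2u_j\|_\infty+O(\Lambda^j).$$
The $j$-th term of $p_{x,v}$ is thus $O((j+1)\Lambda^{2j})$-Lipschitz on the unit tangent bundle, which has dimension $2m-1$. This family has entropy at most $4m(1+\log\Lambda)$. Both bounds are at most $c\nu$ when the constant in the theorem is large.

By Theorem 2.1, outside a set of dimension at most $n(n+1)-\nu/2$, we have $F_S(\theta,p_{x,y})\ne0$ and $F_S(\theta,p_{x,v})\ne0$ for all $x\neq y$, all $v$ and all $|S|\ge n^{9/10}$.

By (2), the maps $x\mapsto z_0^T(\theta,u(x))$ converge in $C^1$. The derivative of their limit along $v$ is $LF(\theta,p_{x,v})$. Since $\sigma'>0$, the map $f_S$ is an injective immersion of a compact manifold, hence an embedding.

Finally, let $Z$ be the set of weights for which some such $f_S$ is not an embedding. By Lemma 1 and Cauchy's estimate, $\theta\mapsto f$ is continuous into $C^1(M,\mathbb R^n)$. Embeddings form an open set, so $Z$ is relatively closed. ∎

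### B.2 Proof of Proposition 3.1

For $u,u'\in K$, consider the secant $(u,u',(u-u')/(2B))$. These secants have entropy at most $c\nu$. Theorem 2.1, applied to the visible ones, gives the first claim.

The set $K=\mathcal A^{\mathbb N}$ has entropy at most $\log|\mathcal A|$. Our assumption on $n$ gives $\log|\mathcal A|\le c\nu/2$ and $2B\exp(-n^{1/10})\le\gamma$. For almost every $\theta$, the first claim holds and $A$ is invertible.

Fix such a $\theta$, and let $u,u'\in K$ have the same state. The first claim gives $u_0=u'_0$. By (1), $A\sigma(z_1)=A\sigma(z'_1)$, so the shifted histories also have the same state. They belong to $K$, and induction gives $u=u'$. ∎

### B.3 Proof of Proposition 3.2

Let $\mathcal S$ be the compact set of states reached by histories in $\{-1,1\}^{\mathbb N}$, and let $\Psi_\pm(s)=\tanh(As\pm w)$. Then $\mathcal S=\Psi_+(\mathcal S)\cup\Psi_-(\mathcal S)$, and $|s|\le|w|/(1-\rho)$ on $\mathcal S$.

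Choose $\rho'<\rho$ with $\rho'^n>1/2$. For all $[A,w]$ near $[\rho'I,0]$, the maps $\Psi_\pm$ are injective contractions. Their Jacobian determinants exceed $1/2$ on a neighbourhood of $\mathcal S$.

If the state were an injective function of the history, the compact sets $\Psi_+(\mathcal S)$ and $\Psi_-(\mathcal S)$ would be disjoint. Let $\mathcal S_\epsilon$ be the $\epsilon$-neighbourhood of $\mathcal S$. For small $\epsilon$, the sets $\Psi_\pm(\mathcal S_\epsilon)$ would be disjoint subsets of $\mathcal S_\epsilon$, each with more than half of its volume. This is impossible. ∎
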